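\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\br}{\mathbb{R}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\spr}[2]{\left\langle #1; #2 \right\rangle}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\epf}{$\qquad\Box$\par\medskip}

\title{Reactive Extremum Seeking Navigation in Dynamic Fields: Nearly Steepest Ascent under a Speed Limit and the Optimal Order of Accuracy at Nondegenerate Peaks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}
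In extremum seeking navigation, a robot has to find and follow the point where an unknown scalar field is largest, while sensing the field only at its own location. The field may be the concentration of a leaking substance or the strength of a signal emitted by a moving target. Then both the position and the height of the peak change with time, and the robot has limited speed. We ask how well this task can be performed by a \emph{reactive} controller, which computes the velocity from the current reading and the clock, with no other memory.

Surveys of extremum seeking can be found in \cite{Tan,Oli}. Many methods probe the field with a fast oscillation. They can keep the speed bounded independently of the field \cite{SK} and follow a moving optimizer or reference approximately \cite{GDEZ,WTP}, but their input amplitudes grow with the probing frequency, which has to be large. Yilmaz, Diagne, and Krsti\'c \cite{YDK} achieved asymptotically exact tracking of the moving optimizer of a strongly convex cost; see also \cite{YDK2}. In \cite{YDK}, this takes a velocity amplitude that tends to infinity.

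Another approach forces the reading to follow an ascending ramp, by means of sliding modes and periodic switching \cite{KU,DODA}. A recent multivariable result \cite{AORH} treats steady maps. Near a nondegenerate maximum, its tuning uses a speed inversely proportional to the desired error.

The closest work is that of Matveev, Hoy, and Savkin \cite{MHS,MHS2}, who use a ramp in a smooth reactive law and deal with both a speed limit and a generic dynamic field. By \cite[Theorems 4.1, 4.2]{MHS}, a planar robot reaches a given vicinity of the maximizer and stays there. The field is $C^2$ with bounded first- and second-order characteristics, and the main hypothesis is
\begin{equation}\label{old.cond}
\ov v\,\|\nabla D\|>|D'_t|+\ov\gamma
\end{equation}
uniformly in the zone to be crossed. Here $D$ is the field, $\ov v$ is the speed limit, and $\ov\gamma$ bounds the rates of the field levels that delimit the zone. If the height of a smooth peak varies, \eqref{old.cond} fails near the maximizer, so the vicinity cannot be made small. This is a limitation of the law itself: we show that for a moving and fading peak, its error stays above a positive constant however it is tuned.

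This paper constructs another smooth reactive law, which respects the same speed limit in any dimension, and proves the following.
\begin{enumerate}[1)]
\item The conclusion of \cite[Theorem 4.1]{MHS} holds when the first derivatives of the field are bounded and uniformly continuous in the zone, and \eqref{old.cond} is weakened to a one-sided condition: full-speed motion along the gradient outruns the delimiting levels by some margin. The reaching time is arbitrarily close to the one that this margin guarantees to a robot knowing the gradient.
\item If these assumptions hold arbitrarily close to the peak and the readings are exact, a version with growing gain makes the reading converge to the current maximum. This version depends only on $\ov v$ and the dimension. If the assumptions hold only above some field level, the robot must start above that level and the clock must be advanced sufficiently.
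\item For nondegenerate peaks, under a similar speed margin, gain $K$ gives a tracking error $O(K^{-1/3})$. No reactive law achieves a better order, even on paraboloids with moving center and drifting height. The optimal order in the noise amplitude $\ov\xi$ is $\ov\xi^{1/3}$.
\end{enumerate}
The robot is purely kinematic, as in \cite{MHS}. The constants are large and are not optimized.

The use of one family of parallel ramps as barriers for the reading comes from \cite{DODA,MHS}; see also \cite[Proposition 1]{AORH}. The new element is to run ramps of many slopes at once and to arrange their crossings so that the reading is never lost by a ramp that the robot can follow with some reserve. The construction uses the classical spacing of Farey fractions. The lower bound adapts the $L^2$ velocity averaging argument of kinetic theory \cite{GLPS}.

Section~\ref{sec.setup} states the problem and the control law. Section~\ref{sec.lin} studies the law in fields that are nearly linear along the path. Section~\ref{sec.main} presents the main results, Section~\ref{sec.ex} gives examples, and Section~\ref{sec.proofs} contains the remaining proofs.

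\section{Problem Statement and the Control Law}\label{sec.setup}
A robot moves in $\br^n$, $n\ge1$, according to
\begin{equation}\label{model}
\dot\rr=\vec v,\qquad \rr(0)=\rr_{\rm in},\qquad \|\vec v\|\le\ov v .
\end{equation}
The unknown field $D(t,\rr)$ is continuous on $[0,\infty)\times\br^n$. The sensor returns $d(t)+\xi(t)$, where $d(t):=D[t,\rr(t)]$ and the noise $\xi$ is measurable and bounded. A \emph{reactive law} is a rule
$$\vec v(t)=U[t,d(t)+\xi(t)]$$
with a continuous function $U$ such that $\|U\|\le\ov v$. Its \emph{gain} is the Lipschitz constant of $U$ in the second argument, possibly infinite. Closed-loop solutions exist on $[0,\infty)$, and our claims apply to all of them. Units are fixed throughout, so all quantities are treated as numbers. For example, the planar law of \cite{MHS},
\begin{equation}\label{old.law}
\vec v=\ov v(\cos\theta,\sin\theta)^\top,\qquad \theta=\mu\,[d(t)-\nu t-d_*],\qquad \mu,\nu>0,
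\end{equation}
is reactive and has gain $\mu\ov v$.

Our law has three parameters: $\ve\in(0,1]$, $L>0$, and $\delta>0$. Put $\kappa:=\ve/2$ and fix unit vectors $e_1,\dots,e_m$ such that
\begin{equation}\label{net}
\max_i\spr{p}{e_i}\ge(1-\kappa)\|p\|\qquad\forall p\in\br^n .
\end{equation}
Set
\begin{equation}\label{sizes}
M:=\lceil L/\delta\rceil,\quad W:=\frac{\kappa}{64M},\quad w:=\frac{\kappa W}{16},\quad \eta:=\frac{w}{8m},\quad z_i:=(8i-4)\eta\quad(1\le i\le m),
\end{equation}
and extend $e_i,z_i$ to all integer $i$ with period $m$. Fix a $C^\infty$ function $\varphi:\br\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and has $|\varphi'|\le2$. The function
$$\Psi(x):=\sum_{i=1}^m\varphi\Big(\frac{x-z_i}{2\eta}\Big)e_i$$
vanishes outside $(0,w)$ and equals $e_i$ for $|x-z_i|\le2\eta$.

\emph{Ramps and crossing intervals.} A \emph{ramp} is a function $\ell(s)=js+k$ with integer $j,k$ and $|j|\le M$. Distinct ramps meet only at instants $s_*=l/q$, where the fraction is reduced and $1\le q\le2M$. To each such instant we attach the \emph{crossing interval} $|s-s_*|\le4W/q$. Distinct fractions differ by at least $1/(qq')$. So the distance from this interval to any other, with denominator $q'$, is at least
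\begin{equation}\label{gap}
\frac{1-4W(q+q')}{qq'}\ge\frac{1}{4Mq}.
\end{equation}
The open intervals between successive crossing intervals are called \emph{gaps}. In a gap, any two ramps are more than $4W$ apart, and we put
\begin{equation}\label{E.gap}
E(s,y):=\sum_{|j|\le M}\ \sum_{k\in\mathbb Z}\varphi\Big(\frac{y-js-k}{W}\Big)e_j .
\end{equation}

Now consider the crossing interval of $s_*=l/q$. The ramps with a common value at $s_*$ form a \emph{pencil}. Their slopes fill a residue class modulo $q$ within $[-M,M]$. The \emph{rank} of a ramp is the number of ramps of larger slope in its pencil. For $s\ne s_*$, let $Q(s)$ be the least of the numbers $1,2,4,\dots$ such that
\begin{equation}\label{Q}
q\,Q(s)\,|s-s_*|\ge w .
\end{equation}
A ramp is \emph{active} at $s$ if $Q(s)$ divides its rank. We put $E(s_*,y):=0$ and
\begin{equation}\label{E.cross}
E(s,y):=\sum_{\ell\ \text{active}}\Psi\Big(y-\ell(s)+\frac W2\sgn(s-s_*)\Big),\qquad s\neq s_* .
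\end{equation}
Active ramps of one pencil are at least $w$ apart by \eqref{Q}. Ramps of different pencils are at least $(1-8MW)/q\ge1/(4M)\ge w$ apart. Thus in both \eqref{E.gap} and \eqref{E.cross}, at most one term is nonzero at any point. Hence $\|E\|\le1$ and $\|\partial E/\partial y\|\le1/\eta$.

The function $E$ has period $1$ in each argument. It is smooth except at finitely many instants $s$ per period: the ends and centers of the crossing intervals, and the instants where the set of active ramps changes. The latter are finite in number because only rank $0$ is active once $Q>2M$. Choose a $1$-periodic $C^\infty$ function $\zeta:\br\to[0,1]$ that vanishes near all these instants and satisfies
\begin{equation}\label{zeta}
\int_0^1[1-\zeta(s)]\,ds\le\frac{\eta}{2M}.
\end{equation}
The proposed law is
\begin{equation}\label{law}
U(t,d):=\ov v\,\zeta(t/\delta)\,E\big(t/\delta,\,d/\delta^2\big).
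\end{equation}
It is $C^\infty$ and periodic in both arguments. Its gain does not exceed
\begin{equation}\label{gain}
K_\delta:=\frac{\ov v}{\eta\delta^2}=\frac{2^{15}\,\ov v\,m\,\lceil L/\delta\rceil}{\ve^2\delta^2},
\end{equation}
which is of order $\delta^{-3}$ for fixed $\ve,L$ and small $\delta$. The noise is called \emph{admissible} if
\begin{equation}\label{noise}
|\xi(t)|\le\frac{\eta\delta^2}{2}=\frac{\ov v}{2K_\delta}\qquad\forall t .
\end{equation}

We also use a version with growing gain. Let $U^k$, $k=1,2,\dots$, be the law \eqref{law} with parameters
$$\ve_k=k^{-2},\qquad L_k=k^2,\qquad \delta_k=\frac1{k(m_k+2)},$$
where $m_k$ is the number of vectors in \eqref{net} for $\ve=\ve_k$. For an integer clock offset $k_0\ge0$, put
\begin{equation}\label{univ}
\vec v(t)=U^k[t,d(t)]\qquad\text{when}\quad k-1\le t+k_0\le k .
\end{equation}
We call this time interval \emph{stage $k$}. Since $1/\delta_k$ is an integer, $U^k$ vanishes near integer times. So \eqref{univ} is also a $C^\infty$ reactive law.

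\section{Behavior in Linear and Nearly Linear Fields}\label{sec.lin}
In a linear field with a drift, $D=at+\spr{p}{\rr}+D_0$, the reading can grow at most at the rate $a+\ov v\|p\|$. The next theorem shows that \eqref{law} nearly attains this rate, although only a bound on $a$ and $p$ is known. We let $a$ and $p$ vary slowly, so that the result applies to general fields.

\begin{theorem}\label{th.lin}
Let the robot be driven by \eqref{law} with admissible noise. Suppose that on $[t_0,t_1]$ the function $d$ is absolutely continuous and $\dot d=a(t)+\spr{p(t)}{\dot\rr}$ almost everywhere, where $a,p$ are measurable and
$$|a(t)|+\ov v\|p(t)\|\le L,\qquad |a(t)-a(t')|+\ov v\|p(t)-p(t')\|\le\omega\quad\text{for }|t-t'|\le\delta .$$
Then, with $\beta:=3\omega+(m+2)\delta$,
\begin{equation}\label{ascent}
d(t_1)-d(t_0)\ge\int_{t_0}^{t_1}\big[a+(1-\ve)\ov v\|p\|-\beta\big]\,dt-2\delta^2 .
\end{equation}
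\end{theorem}

The proof rests on a property of the function $E$.

\begin{lemma}\label{lem.barrier}
Let $y$ be absolutely continuous on $[s_0,s_1]$, and let
$$y'=A(s)+\spr{P(s)}{E[s,y+\tilde\xi(s)]}$$
almost everywhere, where $|\tilde\xi|\le\eta$. Suppose that for a constant $R$ and an integer $j\in[-M,M]$,
$$\|P(s)\|\le R,\qquad A(s)+\spr{P(s)}{e_j}\ge j+\kappa R\qquad\forall s .$$
Then $y(s_1)-y(s_0)\ge j(s_1-s_0)-3/2$.
\end{lemma}
\pf The case $R=0$ is trivial, so let $R>0$. Choose the ramp $\ell$ of slope $j$ for which $x:=y-\ell$ satisfies $3W/4\le x(s_0)<3W/4+1$. Since $5W/4<1/2$, it suffices to show that $x\ge-W/2$ on $[s_0,s_1]$. All time intervals below are intersected with $[s_0,s_1]$. Almost everywhere,
\begin{equation}\label{rates}
x'\ge-2R,\qquad\text{and}\qquad x'\ge\kappa R\quad\text{if }E[s,y+\tilde\xi]=e_j .
\end{equation}

Call a function $b$ on an interval a \emph{barrier} if it consists of finitely many affine pieces with slopes at most $\kappa R$, all its jumps are downward, and $E[s,y+\tilde\xi]=e_j$ whenever $|x-b|\le\eta$. By \eqref{rates}, $(x-b)'\ge0$ almost everywhere on the set $\{|x-b|\le\eta\}$. So once the inequality $x\ge b$ holds, it persists to the end of the interval.

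1) \emph{If $x\ge3W/4$ at some instant of a crossing interval, then $x\ge-W/2$ on the rest of it.} Let $s_*=l/q$ be its center, let $\varrho$ be the rank of $\ell$, and put
$$J(s):=q\cdot\big(\varrho\bmod Q(s)\big),\qquad b(s):=z_j-\frac W2\sgn(s-s_*)+J(s)(s-s_*),\qquad \tau:=\frac{2w}{\kappa R}.$$
The ramp $\ell(s)+J(s)(s-s_*)$ belongs to the pencil of $\ell$. It has rank $\varrho-(\varrho\bmod Q)$ and hence is active. The argument of $\Psi$ in its term of \eqref{E.cross} is $z_j+(x-b)+\tilde\xi$. So $E=e_j$ whenever $|x-b|\le\eta$.

If $Q=1$, then $J=0$. Otherwise $J<qQ<2w/|s-s_*|$ by the minimality of $Q$. In both cases,
$$0\le J(s)|s-s_*|\le2w,\qquad\text{and}\qquad J(s)\le\kappa R\quad\text{for }|s-s_*|\ge\tau .$$
The remainder $\varrho\bmod Q$ does not decrease when $Q$ is doubled. Hence $J$ is nondecreasing for $s<s_*$ and nonincreasing for $s>s_*$, and on both sides the jumps of $b$ are downward. Thus $b$ is a barrier on each of the parts $s\le s_*-\tau$ and $s\ge s_*+\tau$ of the crossing interval. Since $0<z_j<w\le W/32$,
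$$\frac W2-2w\le b\le\frac{3W}4\quad(s<s_*),\qquad -\frac W2\le b\le-\frac W2+3w\le-2w\quad(s>s_*).$$

Follow $x$ from the given instant through the three parts of the crossing interval, skipping those that are empty or already passed. For $s\le s_*-\tau$, we have $x\ge b\ge W/2-2w$. For $|s-s_*|\le\tau$, the function $x$ loses at most $4R\tau=W/2$ by \eqref{rates}, so $x\ge-2w$. Therefore the part $s\ge s_*+\tau$ begins with $x\ge b$, and $x\ge b\ge-W/2$ on it.

2) \emph{In the situation of {\rm 1)}, $x\ge-W/2$ in the next gap, and $x\ge3W/4$ at its end.} Let the gap begin at $s'$. The crossing interval has length $8W/q$, so by 1) and \eqref{rates},
$$x(s')\ge\max\{-W/2,\ 3W/4-16RW/q\}.$$
The function $b(s):=\min\{3W/4,\ x(s')+\kappa R(s-s')\}$ takes values in $[-W/2,3W/4]$. It is a barrier in the gap by \eqref{E.gap}, because $3W/4+2\eta\le W$. By \eqref{gap} and \eqref{sizes}, $\kappa R$ times the length of the gap is at least $\kappa R/(4Mq)=16RW/q$. So $b=3W/4$ at the end of the gap.

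If $s_0$ lies in a gap, the barrier $b\equiv3W/4$ keeps $x\ge3W/4$ until the first crossing interval. Induction over the crossing intervals, using 1) and 2), completes the proof. \epf

\noindent{\bf Proof of Theorem~\ref{th.lin}:} First let $t_1-t_0\le\delta$. Put $s=t/\delta$, $y=d/\delta^2$, $A=a/\delta$, and $P=\ov vp/\delta$. Then $y'=A+\zeta\spr{P}{E}$, where $E$ is evaluated at $(s,y+\xi/\delta^2)$. Define
$$\tilde y(s):=y(s)+\int_{t_0/\delta}^s(1-\zeta)\spr{P}{E}\,ds' .$$
Since $\|P\|\le M$, \eqref{zeta} gives $|\tilde y-y|\le\eta/2$. In view of \eqref{noise}, $\tilde y$ satisfies the equation of Lemma~\ref{lem.barrier} with $|\tilde\xi|\le\eta$.

Let $a_0:=a(t_0)$ and $p_0:=p(t_0)$, let $e_i$ furnish the maximum in \eqref{net} for $p_0$, and put
$$R:=\frac{\ov v\|p_0\|+\omega}{\delta},\qquad \nu_0:=a_0+(1-\ve)\ov v\|p_0\|-2\omega .$$
Then $\|P\|\le R$ and $A+\spr{P}{e_i}-\kappa R\ge\nu_0/\delta$. Let $j$ be the largest integer such that $j\equiv i\pmod m$ and $j\le\nu_0/\delta$. Then $\nu_0/\delta-m<j\le M$. If $j\ge-M$, Lemma~\ref{lem.barrier} applies to $\tilde y$ and yields
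$$d(t_1)-d(t_0)\ge j\delta(t_1-t_0)-2\delta^2 .$$
If $j<-M$, this is also true, because $\dot d\ge-L>j\delta$. Moreover,
$$j\delta\ge\nu_0-m\delta\ge a(t)+(1-\ve)\ov v\|p(t)\|-3\omega-m\delta\qquad\forall t\in[t_0,t_1].$$

A general interval splits into at most $(t_1-t_0)/\delta+1$ pieces of length at most $\delta$. Adding the estimates for these pieces gives \eqref{ascent}. \epf

For $N=p/\|p\|$, we have $\|\dot\rr-\ov vN\|^2\le2\ov v(\ov v-\spr{N}{\dot\rr})$. So \eqref{ascent} implies that
$$\int_{t_0}^{t_1}\|p\|\,\|\dot\rr-\ov vN\|^2dt\le2\ov v\big[(\ve L+\beta)(t_1-t_0)+2\delta^2\big],$$
where the integrand is zero if $p=0$. In this mean-square sense, the robot moves almost along the gradient and almost at full speed.

\section{Tracking the Maximizer of a Generic Dynamic Field}\label{sec.main}
\subsection{Notation}
\begin{itemize}
\item $\nabla D$ and $D'_t$ are the spatial gradient and the time derivative, and $\rho:=\|\nabla D\|$.
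\item $\gamma_-(t)$ and $\gamma_+(t)$ are locally Lipschitz field levels with $\inf_t(\gamma_+-\gamma_-)>0$. We also allow $\gamma_-\equiv-\infty$, and then put $\dot\gamma_-:=-\infty$.
\item $Z:=\{(t,\rr):\gamma_-(t)\le D(t,\rr)\le\gamma_+(t)\}$ is the zone to be crossed.
\item $c(t):=\max_{\rr}D(t,\rr)=D[t,\rr^0(t)]$ is the height of the peak. Whenever $c$ is used, the maximum is assumed to be attained and $c$ to be locally Lipschitz.
\item $g(t,\rr):=c(t)-D(t,\rr)$ is the deficit of the field value.
\end{itemize}
Relations involving $\dot\gamma_\pm$ or $\dot c$ are required for almost all $t$.

\subsection{Assumptions}
\begin{assumption}\label{a.reg}
On $Z$, the field coincides with a $C^1$ function defined on an open set containing $Z$, and $|D'_t|+\ov v\rho\le L$. There is a nondecreasing function $\omega(\cdot)$ with $\omega(0+)=0$ such that
$$\big|D'_t[t_1,\rr(t_1)]-D'_t[t_0,\rr(t_0)]\big|+\ov v\,\big\|\nabla D[t_1,\rr(t_1)]-\nabla D[t_0,\rr(t_0)]\big\|\le\omega(t_1-t_0)$$
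for every motion of \eqref{model} that stays in $Z$ during $[t_0,t_1]$.
\end{assumption}

Full-speed motion along the gradient gives $\dot d=D'_t+\ov v\rho$. We require that it outrun the levels $\gamma_\pm$.

\begin{assumption}\label{a.speed}
There is $\Delta>0$ such that $D'_t+\ov v\rho\ge\max\{\dot\gamma_-,\dot\gamma_+\}+\Delta$ on $Z$.
\end{assumption}

The hypotheses of \cite[Theorem 4.1]{MHS} imply both assumptions. By the formulas of \cite[Lemma 4.1]{MHS}, the bounds imposed there on the field characteristics bound all first and second derivatives of $D$ on $Z$. This gives Assumption~\ref{a.reg} with a linear $\omega(\cdot)$. Assumption~\ref{a.speed} follows from the uniform inequality \eqref{old.cond}, since $|\dot\gamma_\pm|\le\ov\gamma$. Unlike \eqref{old.cond}, Assumption~\ref{a.speed} is unaffected when the same function of time is added to $D$ and to $\gamma_\pm$.

The last assumption describes a nondegenerate peak. It is used only for the order of accuracy.

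\begin{assumption}\label{a.peak}
For some $G\in(0,\infty)$, Assumption~\ref{a.reg} holds on $Z=\{g\le G\}$ with $\omega(\tau)=\Lambda\tau$. There are $\alpha,\Delta_0>0$ and $v_1\in[0,\ov v)$ such that on this set
$$g\ge\alpha\|\rr-\rr^0(t)\|^2,\qquad D'_t+v_1\rho-\dot c\ge\Delta_0\sqrt g .$$
\end{assumption}

\subsection{Main Results}
The proofs of the claims in this subsection are given in Section~\ref{sec.proofs}. In \eqref{law}, the parameter $L$ is taken from Assumption~\ref{a.reg}.

\begin{theorem}\label{th.main}
Let Assumptions~\ref{a.reg} and \ref{a.speed} hold, and let $0<\Delta'<\Delta$. Choose $\ve$ and then $\delta$ so small that
\begin{equation}\label{tune}
\ve L+3\omega(\delta)+(m+2)\delta\le\Delta-\Delta',\qquad 2\delta^2<\inf_t(\gamma_+-\gamma_-).
\end{equation}
If $d(0)>\gamma_-(0)+2\delta^2$ and the noise is admissible, then the law \eqref{law} ensures for all $t\ge0$ that
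$$d(t)>\gamma_-(t),\qquad \gamma_+(t)-d(t)\le2\delta^2+\max\{0,\ \gamma_+(0)-d(0)-\Delta't\}.$$
\end{theorem}

In \cite{MHS}, the desired vicinity of the maximizer contains $\{D\ge\gamma_+(t)-\Delta_\gamma\}$ for some $\Delta_\gamma>0$. For $2\delta^2\le\Delta_\gamma$, the robot is in this vicinity at all times $t\ge[\gamma_+(0)-d(0)]/\Delta'$. Common parameters serve any compact set of initial locations above the level $\gamma_-(0)$. This is the conclusion of \cite[Theorem 4.1]{MHS}, together with a time estimate. Proposition~\ref{p.range} will show that for no controller can $\Delta'>\Delta$ or $\Delta=0$ be allowed in general.

The next theorem removes the residual error. Its control law involves no constants of the field, apart from the clock offset in case (ii).

\begin{theorem}\label{th.exact}
Let $G\in(0,\infty]$. Suppose that for every $\chi\in(0,G)$, Assumptions~\ref{a.reg} and \ref{a.speed} hold with $\gamma_-=c-G$ and $\gamma_+=c-\chi$, where $L,\omega(\cdot),\Delta$ may depend on $\chi$. Let the robot be driven by \eqref{univ} without noise. Then $c(t)-d(t)\to0$ as $t\to\infty$ in each of the following cases:
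\begin{enumerate}[{\rm (i)}]
\item $G=\infty$, and $\rr_{\rm in}$ and $k_0$ are arbitrary. Here the bound $L$ in Assumption~\ref{a.reg} may be relaxed to $L(1+t+\|\rr\|)$.
\item $G<\infty$, $g(0,\rr_{\rm in})\le G_0<G$, and $k_0$ exceeds a threshold determined by $G_0$ and the constants of the assumptions.
\end{enumerate}
\end{theorem}

If $g\to0$ forces $\|\rr-\rr^0(t)\|\to0$ uniformly in $t$, as it does under Assumption~\ref{a.peak}, the tracking error tends to zero as well.

To determine the accuracy available at a finite gain, fix $v_0\in(0,\ov v)$. Let $\mathcal F$ be the family of fields
$$D=c(t)-\|\rr-\rr^0(t)\|^2,\qquad |c|,\ |\dot c|,\ |\ddot c|,\ \|\dot\rr^0\|,\ \|\ddot\rr^0\|\le v_0,$$
with smooth $c$ and $\rr^0$. For these fields, $\rho=2\sqrt g$ and $D'_t-\dot c\ge-2v_0\sqrt g$. So for every $G$ they satisfy Assumption~\ref{a.peak} with common constants and any $v_1\in(v_0,\ov v)$.

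\begin{theorem}\label{th.rate}
{\rm (i)} Let Assumption~\ref{a.peak} hold, $0<G_0<G$, and $\ve=1-v_1/\ov v$. There are $C,\delta_0>0$, depending only on $n,\ov v,G_0$ and the constants of that assumption, with the following property. If $\delta\le\delta_0$, $g(0,\rr_{\rm in})\le G_0$, and the noise is admissible, then the law \eqref{law} ensures that
$$\|\rr(t)-\rr^0(t)\|\le CK_\delta^{-1/3}\qquad\forall t\ge10\sqrt{G_0}/\Delta_0 .$$

{\rm (ii)} There is $C_0>0$, depending only on $\ov v$ and $v_0$, with the following property. For every $K\ge1$ and every reactive law of gain at most $K$, there is a field in $\mathcal F$ in which all noise-free trajectories satisfy
$$\limsup_{t\to\infty}\|\rr(t)-\rr^0(t)\|\ge C_0K^{-1/3}.$$

{\rm (iii)} For every $\ov\xi\in(0,1]$ and every reactive law, whatever its gain, there are a field in $\mathcal F$ and a noise with $|\xi|\le\ov\xi$ for which this $\limsup$ is at least $C_0\ov\xi^{1/3}$ on all trajectories.
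\end{theorem}

Suppose that the robot starts within a fixed distance of the peak, the gain limit $K$ is large, and the noise bound $\ov\xi$ is small. By \eqref{gain}, \eqref{noise}, and Theorem~\ref{th.rate}, the best worst-case ultimate error of reactive laws on $\mathcal F$ is then of the exact order
$$\big(K^{-1}+\ov\xi\,\big)^{1/3}.$$
In particular, the unbounded gain and the absence of persistent noise in Theorem~\ref{th.exact} are unavoidable for reactive laws. The lower bounds say nothing about controllers with memory.

\begin{remark}\label{rem.old}\rm
The bounds on second derivatives can also be dropped for the original law \eqref{old.law}. Let $n=2$, $\xi\equiv0$, and $0<\Delta'<\Delta$. Suppose that Assumption~\ref{a.reg} holds and that
$$D'_t+\ov v\rho\ge\nu+\Delta\quad\text{on }Z,\qquad \nu\ge\max\{\dot\gamma_-,\dot\gamma_+\}+\Delta .$$
Then for all large $\mu$, the last sentence of Theorem~\ref{th.main} is true for \eqref{old.law}, with $2\pi/\mu$ in place of $2\delta^2$.
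\end{remark}

\section{Examples}\label{sec.ex}
\subsection{A Smooth Peak of Varying Height and Shape}
Near a nondegenerate peak, our speed condition only requires the robot to be faster than the maximizer. The height and shape of the peak may change at any bounded rate.

\begin{proposition}\label{p.peak}
Let $D$ be $C^2$ and concave in $\rr$. Suppose that its spatial Hessian $H(t)$ at $\rr^0(t)$ satisfies $H(t)\le-\alpha_0I$ with $\alpha_0>0$. Suppose also that in a tube $\|\rr-\rr^0(t)\|\le R_0$, the first and second derivatives of $D$ are bounded and the second ones are uniformly continuous. If $\|\dot\rr^0\|\le v_0<\ov v$, then Assumption~\ref{a.peak} holds for small $G$. So Theorems~\ref{th.exact}{\rm(ii)} and \ref{th.rate}{\rm(i)} apply.
\end{proposition}
\pf By the implicit function theorem, $\rr^0$ is $C^1$, $\nabla D'_t(t,\rr^0)=-H\dot\rr^0$, and $\dot c=D'_t(t,\rr^0)$. With $z=\rr-\rr^0$, we have uniformly in $t$
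$$\nabla D=Hz+o(\|z\|),\qquad g=-\tfrac12\spr{Hz}{z}+o(\|z\|^2),\qquad D'_t-\dot c=-\spr{Hz}{\dot\rr^0}+o(\|z\|).$$
Take $v_1\in(v_0,\ov v)$. In a thin enough tube, $g$ is comparable to $\|z\|^2$ and
$$D'_t+v_1\rho-\dot c\ge\tfrac12(v_1-v_0)\alpha_0\|z\|.$$
By concavity, $\{g\le G\}$ lies in this tube for small $G$. The bounds on the derivatives provide $L$ and $\Lambda$. Finally, Assumption~\ref{a.peak} implies the hypothesis of Theorem~\ref{th.exact}, with $\Delta=\Delta_0\sqrt\chi$. \epf

The law \eqref{old.law} cannot give such a result, even for a paraboloid that moves and fades uniformly.

\begin{proposition}\label{p.old}
Let $n=2$ and $D=-at-\|\rr-\rr^0(t)\|^2$, where $a>0$ and $\dot\rr^0$ is a constant vector of length $v_0\in(0,\ov v)$. Let $\xi\equiv0$. Under \eqref{old.law}, for all $\mu,\nu>0$, $d_*$, and $\rr_{\rm in}$,
$$\limsup_{t\to\infty}\|\rr(t)-\rr^0(t)\|\ge\frac{av_0}{4\ov v^2}.$$
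Under \eqref{univ}, $\|\rr(t)-\rr^0(t)\|\to0$ for all $k_0$ and $\rr_{\rm in}$.
\end{proposition}
\pf Suppose that $\|\rr-\rr^0\|\le R$ for $t\ge t_0$ under \eqref{old.law}. For $f:=-\|\rr-\rr^0\|^2$, we have $|\dot f|\le4\ov vR$ and
$$(a+\nu)\dot\rr=\dot f\,\dot\rr-\mu^{-1}\ov v\,\dot\theta\,(\cos\theta,\sin\theta)^\top .$$
The last term has a bounded primitive. Averaging over $[t_0,T]$ and letting $T\to\infty$ gives $(a+\nu)v_0\le4\ov v^2R$, which proves the first claim. The second follows from Theorem~\ref{th.exact}(i), since the first derivatives of $D$ are affine and $D'_t+\ov v\rho-\dot c\ge2(\ov v-v_0)\sqrt g$. \epf

\subsection{Range-Only Pursuit with a Drifting Sensor Bias}
Let $D=c(t)-\|\rr-\rr^0(t)\|$, where $\rr^0$ is a target and $c$ is an unknown bias. Assume that $\dot c$ and $\dot\rr^0$ are bounded and uniformly continuous, and that $\|\dot\rr^0\|\le v_0$. Put $R_{\rm in}:=\|\rr_{\rm in}-\rr^0(0)\|$ and let $0<R_\star<R_{\rm in}$.

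\begin{proposition}\label{p.range}
Let $v_0<\ov v$ and $T_\star:=(R_{\rm in}-R_\star)/(\ov v-v_0)$. For any $T>T_\star$, the law \eqref{law} can be tuned so that $\|\rr(t)-\rr^0(t)\|\le R_\star$ for all $t\ge T$ and all admissible noises. Without noise, the law \eqref{univ} gives $\|\rr(t)-\rr^0(t)\|\to0$ for all $k_0$ and $\rr_{\rm in}$.

No controller, even one that sees the target, can guarantee the distance $R_\star$ before $T_\star$. If $v_0=\ov v$, none can guarantee it at any time.
\end{proposition}
\pf Take $\gamma_-\equiv-\infty$ and $\gamma_+=c-\chi$ with $\chi>0$, so that $Z=\{\|\rr-\rr^0\|\ge\chi\}$. Along motions in $Z$, the unit vector $\nabla D$ is Lipschitz in time, with constant $2\ov v/\chi$. Also $D'_t=\dot c-\spr{\nabla D}{\dot\rr^0}$. Hence Assumptions~\ref{a.reg} and \ref{a.speed} hold with $\Delta=\ov v-v_0$.

Theorem~\ref{th.main} gives $\|\rr-\rr^0\|\le\chi+2\delta^2$ for $t\ge(R_{\rm in}-\chi)/\Delta'$. It remains to take $\chi<R_\star$ close to $R_\star$, $\Delta'$ close to $\Delta$, and $2\delta^2\le R_\star-\chi$. The claim on \eqref{univ} is Theorem~\ref{th.exact}(i). Finally, a target that flees at speed $v_0$ along the initial line of sight stays at distance at least $R_{\rm in}-(\ov v-v_0)t$. \epf

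\section{Proofs of Theorems~\ref{th.main}--\ref{th.rate} and Remark~\ref{rem.old}}\label{sec.proofs}
The first lemma turns an ascent estimate that is valid only in $Z$ into a bound for all times.

\begin{lemma}\label{lem.trap}
Let $\Delta'>0$, $0\le h<\inf_t(\gamma_+-\gamma_-)$, and $d(t_*)>\gamma_-(t_*)+h$. Suppose that
\begin{equation}\label{trap}
d(t_1)-d(t_0)\ge\int_{t_0}^{t_1}\big[\max\{\dot\gamma_-,\dot\gamma_+\}+\Delta'\big]dt-h
\end{equation}
for every interval $[t_0,t_1]\subset[t_*,\infty)$ that the robot spends in $Z$. Then for all $t\ge t_*$,
$$d(t)>\gamma_-(t),\qquad \gamma_+(t)-d(t)\le h+\max\{0,\ \gamma_+(t_*)-d(t_*)-\Delta'(t-t_*)\}.$$
\end{lemma}
\pf Consider $t$ such that $d\ge\gamma_-$ on $[t_*,t]$. If $d(t)\ge\gamma_+(t)$, both claims hold at $t$. Otherwise there are two cases.

If $d\ge\gamma_+$ somewhere in $[t_*,t]$, apply \eqref{trap} from the last such instant. This gives $d(t)\ge\gamma_+(t)-h>\gamma_-(t)$. If there is no such instant, apply \eqref{trap} on $[t_*,t]$. For each finite level, this gives
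$$d(t)-\gamma_\pm(t)\ge d(t_*)-\gamma_\pm(t_*)+\Delta'(t-t_*)-h .$$
In either case, both claims hold at $t$. In particular, there is no first instant at which $d=\gamma_-$, so the argument covers all $t\ge t_*$. \epf

\noindent{\bf Proof of Theorem~\ref{th.main}:} On an interval spent in $Z$, Theorem~\ref{th.lin} applies with $a=D'_t$, $p=\nabla D$, and $\omega=\omega(\delta)$. Since $\ve\ov v\rho\le\ve L$, Assumption~\ref{a.speed} and \eqref{tune} yield \eqref{trap} with $h=2\delta^2$. Apply Lemma~\ref{lem.trap} with $t_*=0$. \epf

\noindent{\bf Proof of Theorem~\ref{th.exact}:} Fix $\chi$ and the corresponding $L,\omega(\cdot),\Delta$. There is $k_1(\chi)$ such that for $k\ge k_1(\chi)$,
\begin{equation}\label{late}
L\le L_k,\qquad \ve_kL+3\omega(\delta_k)+(m_k+2)\delta_k\le\Delta/2 .
\end{equation}
Apply Theorem~\ref{th.lin} stage by stage and add the results. This shows that \eqref{trap} holds from the beginning of any stage $k\ge k_1(\chi)$, with $\Delta'=\Delta/2$ and
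$$h=h_k:=2\sum_{i\ge k}\delta_i^2\to0\qquad(k\to\infty).$$

(i) Lemma~\ref{lem.trap} gives $\limsup(c-d)\le\chi+h_k$. Let $k\to\infty$ and then $\chi\to0$. Under the relaxed bound, a given trajectory satisfies $L(1+t+\|\rr\|)\le L'k$ during stage $k$, with $L'$ independent of $k$. Since \eqref{late} holds for large $k$ with $L'k$ in place of $L$, the argument is the same.

(ii) Let $k_0\ge k_1(G/3)$ be so large that $h_{k_0+1}<\min\{G/3,G-G_0\}$. Lemma~\ref{lem.trap} with $\chi=G/3$ and $t_*=0$ shows that $c-d\le2G/3$ for all large $t$. So for any $\chi\le G/3$, the lemma applies again from the beginning of any sufficiently late stage $k$. We conclude as in (i). \epf

\noindent{\bf Proof of Theorem~\ref{th.rate}(i):} Put
$$B:=3\Lambda+m+2,\qquad \chi:=\delta^2\max\{1,(2B/\Delta_0)^2\}.$$
Take $\delta_0\le L$ so small that $4\chi\le G_0$ and $4\delta^2<G-G_0$ for $\delta\le\delta_0$. Let $G_i:=4^{-i}G_0$, and let $N\ge1$ be the largest index with $G_N\ge\chi$.

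For $1\le i\le N$, on the zone $\{G_i\le g\le G\}$ we have
$$D'_t+(1-\ve)\ov v\rho-B\delta\ge\dot c+\tfrac12\Delta_0\sqrt{G_i}.$$
By Theorem~\ref{th.lin}, \eqref{trap} holds for $\gamma_-=c-G$ and $\gamma_+=c-G_i$, with $\Delta'=\frac12\Delta_0\sqrt{G_i}$ and $h=2\delta^2$.

Suppose that $c-d\le G_{i-1}+2\delta^2$ at a time $T_{i-1}$, as is true for $T_0=0$. Since $G_{i-1}+2\delta^2-G_i\le5G_i$, Lemma~\ref{lem.trap} gives
$$c(t)-d(t)\le G_i+2\delta^2\qquad\forall t\ge T_i:=T_{i-1}+10\sqrt{G_i}/\Delta_0 .$$
By induction, $\alpha\|\rr-\rr^0\|^2\le G_N+2\delta^2\le6\chi$ for $t\ge T_N$, where $T_N\le10\sqrt{G_0}/\Delta_0$. So the error is $O(\delta)$, which is $O(K_\delta^{-1/3})$ by \eqref{gain}. \epf

The lower bounds rest on the next lemma. It shows that for a suitable affine drift of the peak height, the displacement commanded by a reactive law hardly depends on how the robot moves relative to the peak, as long as it stays close.

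\begin{lemma}\label{lem.avg}
For $\sigma\in(0,1]$, there is $C_1\in(0,\sigma/8]$, depending only on $\sigma$ and $\ov v$, with the following property. Let $K\ge1$ and $R:=C_1K^{-1/3}$. Let $u:[0,1]\times\br\to[-\ov v,\ov v]$ be continuous and $K$-Lipschitz in its second argument. Then there is $(a,b)\in[0,\sigma]^2$ such that
$$\Big|\int_0^1\big\{u[t,at+b+f(t)]-u[t,at+b]\big\}dt\Big|\le\frac\sigma4$$
for all Lipschitz functions $f$ satisfying
\begin{equation}\label{f.class}
|f|\le R^2,\qquad|\dot f|\le4\ov vR .
\end{equation}
\end{lemma}
\pf The sign $\lesssim$ denotes an inequality up to a factor depending only on $\sigma$ and $\ov v$. Write $C_1=\iota^{2/3}$ with $\iota\in(0,1)$, so that $KR^3=\iota^2$. For a function $z(t,y)$, put
$$\mathcal J[z](a,b):=\sup_f\Big|\int_0^1\big\{z[t,at+b+f(t)]-z[t,at+b]\big\}dt\Big|,$$
where $f$ ranges over \eqref{f.class}. This quantity is subadditive in $z$. It is continuous in $(a,b)$ if $z$ is Lipschitz in $y$. We shall bound the mean of $\mathcal J[u]$ over $[0,\sigma]^2$.

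Only values $y\in[-1,3]$ matter. After multiplying $u$ by a fixed cutoff in $y$, we may assume that $u$ vanishes for $y\notin[-2,4]$ and has Lipschitz constant $\lesssim K$. Let $u_\lambda$ be the convolution of $u$ in $y$ with the Gaussian density of standard deviation $1/\lambda$. Then
$$|\partial_yu_\lambda|\lesssim\lambda,\qquad |u-u_\lambda|\lesssim K/\lambda .$$
Put $\lambda_i:=2^i\iota R^{-2}$, $i\ge0$, and let $N$ be the first index with $\lambda_N\ge K/\iota=\iota R^{-3}$. Then $\lambda_0\ge\iota^{-1/3}>1$, $\lambda_N\le2\iota R^{-3}$, and
\begin{equation}\label{ends}
\mathcal J[u_{\lambda_0}]\lesssim\lambda_0R^2=\iota,\qquad \mathcal J[u-u_{\lambda_N}]\lesssim K/\lambda_N\le\iota .
\end{equation}

It remains to treat $z:=u_{2\lambda}-u_\lambda$ for $\lambda=\lambda_i$, $i<N$. Divide $[0,1]$ into $\lceil\lambda^{2/3}\rceil$ equal intervals $I$, and put
$$F_I(a,b):=\frac1{|I|}\int_Iz(t,at+b)\,dt,\qquad F_I^*(a,b):=\max_{|y|\le R^2}|F_I(a,b+y)| .$$
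Freezing $f$ on each $I$ changes the integral by $\lesssim\lambda R|I|\le\lambda^{1/3}R$. Hence
\begin{equation}\label{freeze}
\mathcal J[z]\lesssim\lambda^{1/3}R+\sum_I|I|\,F_I^* .
\end{equation}

Denote by a hat the Fourier transform in the second argument, with frequency $\varsigma$. Then
$$\hat z(t,\varsigma)=\psi(\varsigma/\lambda)\hat u(t,\varsigma),\qquad \hat F_I(a,\varsigma)=\frac1{|I|}\int_I\hat z(t,\varsigma)e^{\mathrm i\varsigma at}dt,$$
where $\psi(x):=e^{-x^2/8}-e^{-x^2/2}$. Plancherel's identity in $t$ gives, for $\varsigma\ne0$,
$$\int_\br|\hat F_I(a,\varsigma)|^2da=\frac{2\pi\,\psi^2(\varsigma/\lambda)}{|\varsigma|\,|I|^2}\int_I|\hat u(t,\varsigma)|^2dt .$$
Both $\psi^2(x)/|x|$ and $|x|\psi^2(x)$ are bounded, and $\int|u(t,y)|^2dy\lesssim1$. Integrating in $\varsigma$ with the weights $1$ and $\varsigma^2$, we get, in the norm of $L^2(\br^2)$,
$$\|F_I\|^2\lesssim\frac1{\lambda|I|},\qquad\|\partial_bF_I\|^2\lesssim\frac\lambda{|I|}.$$
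Also
$$F_I^*(a,b)^2\le F_I(a,b)^2+2\int_{-R^2}^{R^2}|F_I\,\partial_bF_I|(a,b+y)\,dy .$$
Therefore
$$\|F_I^*\|^2\le\|F_I\|^2+4R^2\|F_I\|\,\|\partial_bF_I\|\lesssim\lambda^{-1/3}+\lambda^{2/3}R^2 .$$

By \eqref{freeze} and the Cauchy--Schwarz inequality, the mean of $\mathcal J[z]$ over $[0,\sigma]^2$ is $\lesssim\lambda^{-1/6}+\lambda^{1/3}R$. Summing over $i<N$ and adding \eqref{ends}, we see that the mean of $\mathcal J[u]$ is
$$\lesssim\iota+\lambda_0^{-1/6}+\lambda_N^{1/3}R\lesssim\iota^{1/18}.$$
For small $\iota$, this mean is at most $\sigma/4$ and $C_1\le\sigma/8$. Any point $(a,b)$ at which $\mathcal J[u]$ does not exceed its mean has the required property. \epf

\noindent{\bf Proof of Theorem~\ref{th.rate}(ii), (iii):} Fix a smooth function $S:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Given pairs $(a_k,b_k)\in[0,\sigma]^2$ and signs $\epsilon_k=\pm1$, $k=0,1,\dots$, define a field as follows.
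\begin{itemize}
\item On $[2k,2k+1]$, the height is $c(t)=c_k(t):=a_k(t-2k)+b_k$. The center $\rr^0$ is displaced from $\rr^0(2k)$ along the first axis by $\epsilon_k\sigma S(t-2k)$.
\item On $[2k+1,2k+2]$, the center rests, and $c=c_k+S(t-2k-1)(c_{k+1}-c_k)$.
\end{itemize}
We take $\rr^0(0)=0$ and fix $\sigma\in(0,1]$ so small, in terms of $v_0$, that all these fields belong to $\mathcal F$.

(ii) Let $u_k(t,y)$ be the first component of $U(2k+t,y)$. Take $R$ and $(a_k,b_k)$ from Lemma~\ref{lem.avg} applied to $u_k$. Put $X_k:=\int_0^1u_k(t,a_kt+b_k)\,dt$, and choose $\epsilon_k$ so that $\epsilon_kX_k\le0$. These choices depend only on the law.

Suppose that a trajectory satisfies $\|\rr-\rr^0\|\le R$ throughout $[2k,2k+1]$. Then $f(t):=-\|\rr(2k+t)-\rr^0(2k+t)\|^2$ obeys \eqref{f.class}. So over this interval, the first coordinate of the robot changes by an amount within $\sigma/4$ of $X_k$, whereas that of the center changes by $\epsilon_k\sigma$. The two changes differ by at least $3\sigma/4>2R$, a contradiction. Thus the error exceeds $R=C_1K^{-1/3}$ somewhere in every interval $[2k,2k+1]$.

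(iii) Put $K:=\max\{1,\ov v\}/\ov\xi\ge1$. The function
$$\ov u_k(t,y):=\frac1{2\ov\xi}\int_{-\ov\xi}^{\ov\xi}u_k(t,y+x)\,dx$$
is $K$-Lipschitz in $y$. Choose $R,a_k,b_k,X_k,\epsilon_k$ as in (ii), with $\ov u_k$ in place of $u_k$. On $[2k,2k+1]$, let $\xi$ be a triangular wave between $-\ov\xi$ and $\ov\xi$ with $n_k$ full periods, and let $\xi=0$ outside these intervals.

The functions $y(t)=a_kt+b_k+f(t)$ with $f$ from \eqref{f.class} are uniformly bounded and uniformly Lipschitz, and $u_k$ is uniformly continuous on compact sets. Over each period, the values of the wave are uniformly distributed. Freezing $t$ and $y(t)$ on each period, we see that for large enough $n_k$,
$$\Big|\int_0^1\big\{u_k[t,y(t)+\xi(2k+t)]-\ov u_k[t,y(t)]\big\}dt\Big|\le\frac\sigma4$$
for all these $y(\cdot)$ at once. The argument of (ii) now applies, with $\sigma/2>2R$ in place of $3\sigma/4>2R$. Both claims hold with $C_0:=C_1\max\{1,\ov v\}^{-1/3}$. \epf

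\noindent{\bf Proof of Remark~\ref{rem.old}:} Choose $\tau>0$ with $\omega(\tau)<\Delta$. Consider an interval $[t_0,t_1]$ of length at most $\tau$ that is spent in $Z$. Let $e$ be a unit vector with $\spr{\nabla D}{e}=\rho$ at time $t_0$. Whenever $\vec v=\ov ve$ on this interval, we have $\dot d\ge\nu+\Delta-\omega(\tau)$, and so $\dot\theta>0$. Hence $\theta$ cannot cross downward any of the corresponding angles, which are $2\pi$ apart. It follows that
$$d(t_1)-d(t_0)\ge\nu(t_1-t_0)-2\pi/\mu .$$
Adding such estimates gives \eqref{trap} with $h=2\pi/\mu$, provided that $2\pi/(\mu\tau)\le\Delta-\Delta'$. For large $\mu$, Lemma~\ref{lem.trap} completes the proof. \epf

\end{document}
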